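# A short proof of Henrion's theorem on compactly supported approximations of chance constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $c^Tx$ subject to $\mathbb P(\xi\le x)\ge p$ in dimension at least two, with $p\in(0,1)$. Henrion proved that if a regular Gaussian vector $\xi$ is replaced by any compactly supported one, then suitable positive cost vectors place the two solution sets arbitrarily far apart. We prove this by a short compactness argument, without derivatives, log-concavity or multipliers. The argument applies to every distribution with a strictly positive density. It also shows that the costs $(1,1/k,\ldots,1/k)$ serve for all such distributions and all compactly supported approximations.

**Keywords:** chance constrained programming, probabilistic constraints, empirical approximation, solution sets, sample size

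## 1 Introduction

A linear program with an elementary joint chance constraint reads

$$\min\{c^Tx\mid F_\xi(x)\ge p\},\qquad F_\xi(x):=\mathbb P(\xi\le x). \tag{1}$$

Here $x,c\in\mathbb R^s$, $\xi$ is an $s$-dimensional random vector, $p\in(0,1)$, and inequalities between vectors hold componentwise. We denote the feasible set of (1) by $M_{\xi,p}$ and its solution set by $\Psi_{c,\xi,p}$. We write $c\succ0$ if all components of $c$ are positive. With the Euclidean norm, the gap between two sets is

$$\operatorname{gap}(A,B):=\inf\{\|x-y\|\mid x\in A,\ y\in B\}.$$

In computations, the law of $\xi$ is often replaced by the empirical measure of a sample [6], which has compact support. Henrion [3, Theorem 2] showed that no such replacement is accurate for all costs. Precisely, let $s>1$, let $\xi$ be Gaussian with positive definite covariance matrix, and let $\eta$ have compact support. Then, for any $p\in(0,1)$, there are vectors $c^{(n)}\succ0$ with

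$$\Psi_{c^{(n)},\xi,p}\ne\emptyset\quad\text{and}\quad \operatorname{gap}\big(\Psi_{c^{(n)},\xi,p},\Psi_{c^{(n)},\eta,p}\big)>n\qquad\forall n\in\mathbb N. \tag{2}$$

The proof in [3], which is the only earlier one known to us, obtains $c^{(n)}$ as a gradient of $F_\xi$. It constructs an unbounded sequence on the level surface $F_\xi=p$ and studies a quotient of partial derivatives along it, using a formula involving conditional Gaussian distributions. It then identifies the solutions by means of the log-concavity of $F_\xi$ and Lagrange multipliers.

We avoid all of these steps by prescribing the costs in advance and letting them tend to $(1,0,\ldots,0)$. Any cluster point of the corresponding solutions would minimize $x_1$ over the feasible set. That minimum is not attained, so the solutions must go to infinity.

Several ingredients come from earlier work. From [3] we keep the plan of confining the solutions for $\eta$ to a box while those for $\xi$ escape. Our test points resemble the sequence constructed there, and an unbalanced cost vector already appears in [3, Example 1]. The basic properties of $M_{\xi,p}$ are familiar from the theory of $p$-efficient points [1, 7]. Passing to the limit in a perturbed objective is a standard device in regularization (see, e.g., [2]). Our contribution is the observation that these elementary facts suffice. All of them are proved below.

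## 2 Main Result

We begin with the existence of solutions and the box bound. The latter is a version of [3, Lemma 1]. Put $Q_R:=[-R,R]^s$.

**Lemma 1.** *Let $\zeta$ be any $s$-dimensional random vector, $p\in(0,1)$ and $c\succ0$. Then $M_{\zeta,p}$ is closed and $\Psi_{c,\zeta,p}\neq\emptyset$. If $\zeta\in Q_R$ almost surely, then $\Psi_{c,\zeta,p}\subseteq Q_R$.*

*Proof.* The function $F_\zeta$ is nondecreasing and continuous from above, hence upper semicontinuous. So $M_{\zeta,p}$ is closed. Take any $R$ with $\mathbb P(\zeta\in Q_R)>\max\{p,1-p\}$. Then $(R,\ldots,R)$ is feasible. Every feasible $x$ satisfies $x_i\ge-R$ for all $i$, since otherwise $F_\zeta(x)\le\mathbb P(\zeta\notin Q_R)<p$. As $c\succ0$, the feasible points costing no more than $(R,\ldots,R)$ form a nonempty compact set, so a solution exists.

If $\zeta\in Q_R$ almost surely, the lower bound holds with this $R$. Moreover, lowering a component $x_i>R$ to $R$ leaves $F_\zeta(x)$ unchanged and strictly reduces the cost. Hence all solutions lie in $Q_R$. ∎

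The following theorem contains Henrion's, because a regular Gaussian density is positive everywhere.

**Theorem 1.** *Let $s>1$ and $p\in(0,1)$. Suppose that $\xi$ has a strictly positive density on $\mathbb R^s$ and that $\eta$ has compact support. Put $d^{(k)}:=(1,1/k,\ldots,1/k)$ for $k\ge1$. Then $\Psi_{d^{(k)},\xi,p}$ and $\Psi_{d^{(k)},\eta,p}$ are nonempty, and*

$$\operatorname{gap}\big(\Psi_{d^{(k)},\xi,p},\Psi_{d^{(k)},\eta,p}\big)\to\infty\qquad(k\to\infty).$$

*In particular, (2) holds for a subsequence $(c^{(n)})$ of $(d^{(k)})$.*

*Proof.* By Lemma 1, all these sets are nonempty, and those belonging to $\eta$ lie in a cube independent of $k$. It therefore suffices to show that

$$r_k:=\inf\{\|x\|\mid x\in\Psi_{d^{(k)},\xi,p}\}\to\infty. \tag{3}$$

If (3) fails, then along some subsequence there are solutions $x^{(k)}\in\Psi_{d^{(k)},\xi,p}$ converging to a point $\bar x$. This point belongs to the closed set $M_{\xi,p}$. Passing to the limit in $d^{(k)T}x^{(k)}\le d^{(k)T}z$ for fixed feasible $z$, we get

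$$\bar x_1\le z_1\qquad\forall z\in M_{\xi,p}. \tag{4}$$

Now let $z^{(m)}:=(\bar x_1-1/m,m,\ldots,m)$. The events $\{\xi\le z^{(m)}\}$ increase to $\{\xi_1<\bar x_1\}$. Since $\xi$ has a strictly positive density,

$$\lim_{m\to\infty}F_\xi(z^{(m)})=\mathbb P(\xi_1<\bar x_1)=\mathbb P(\xi_1\le\bar x_1)\ge F_\xi(\bar x)+\mathbb P(\xi_1\le\bar x_1,\ \xi_2>\bar x_2)>p. \tag{5}$$

Thus $z^{(m)}$ is feasible for large $m$. As $z^{(m)}_1<\bar x_1$, this contradicts (4). ∎

The assumption on $\xi$ enters only in (5). It covers, for instance, the nonsingular multivariate $t$-distributions, for which similar behavior was anticipated in [3].

## 3 Consequences for sample sizes and exponential estimates

Nothing in this section is needed for Theorem 1. We keep its assumptions on $s$, $p$ and $\xi$, and fix a precision $\varepsilon>0$.

The costs constructed in [3] depend on $\eta$, and hence on the sample in the empirical case. The costs $d^{(k)}$ do not, and this leads directly to a bound on the sample size. Let $\eta^N$ have the empirical distribution of $N$ independent copies $\xi^1,\ldots,\xi^N$ of $\xi$. With $r_k$ from (3), put

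$$\pi_k:=\mathbb P\big(\sqrt s\,\max_i|\xi_i|\ge r_k-\varepsilon\big).$$

These numbers are positive, and they tend to zero by (3).

**Corollary 1.** *For all $k$ and $N$, with probability at least $1-N\pi_k$,*

$$\operatorname{gap}\big(\Psi_{d^{(k)},\xi,p},\Psi_{d^{(k)},\eta^N,p}\big)>\varepsilon .$$

*Hence a gap of at most $\varepsilon$ with probability at least $\beta>0$ requires $N\ge\beta/\pi_k$, and this bound tends to infinity with $k$.*

*Proof.* Let $R:=\max_{i,j}|\xi_i^j|$. By the union bound, $\sqrt s\,R<r_k-\varepsilon$ with probability at least $1-N\pi_k$. On this event, Lemma 1 shows that the gap is at least $r_k-\sqrt s\,R>\varepsilon$. ∎

We can also recover the ill-conditioning result [3, Theorem 4]. Write $\Delta(\eta):=\sup_z|F_\xi(z)-F_\eta(z)|$, and let $d_H$ be the Hausdorff distance. Call a pair $(\delta,L)$ of positive numbers *admissible for $c$* if

$$d_H(\Psi_{c,\xi,p},\Psi_{c,\eta,p})\le L\sqrt{\Delta(\eta)}\qquad\text{whenever }\Delta(\eta)<\delta. \tag{6}$$

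Stability estimates of this type were established in [4]. In [3] they are combined with Kiefer's inequality [5] to bound the probability of an error of at least $\varepsilon$ by an exponentially decreasing function of $N$. The best decay coefficient obtained in this way is

$$\vartheta(c):=\sup\Big\{\kappa\big(\min\{\delta,(\varepsilon/L)^2\}\big)^2\ \Big|\ (\delta,L)\text{ admissible for }c\Big\}.$$

Here $\kappa>0$ is a fixed constant from Kiefer's inequality, and we set $\sup\emptyset:=0$. Theorem 4 of [3] states that $\inf_{c\succ0}\vartheta(c)=0$ for standard Gaussian $\xi$.

**Corollary 2.** *If $s>1$, $p\in(0,1)$ and $\xi$ has a strictly positive density, then $\vartheta(d^{(k)})\to0$.*

*Proof.* Given $\tau>0$, choose $R$ with $\mathbb P(\xi\notin Q_R)<\tau$. Let $\eta:=\xi$ if $\xi\in Q_R$, and $\eta:=0$ otherwise. Then $\eta$ has compact support and $\Delta(\eta)<\tau$. By Theorem 1, the left-hand side of (6) with $c=d^{(k)}$ exceeds $\varepsilon$ for all large $k$. An admissible pair with $\min\{\delta,(\varepsilon/L)^2\}\ge\tau$ would bound it by $L\sqrt\tau\le\varepsilon$. So $\vartheta(d^{(k)})\le\kappa\tau^2$ for all large $k$. ∎

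Finally, unboundedness of the support of $\xi$ is not by itself enough for Theorem 1.

**Example 1.** Let $s=2$, and let $\xi_1=\xi_2$ be standard normal with $p$-quantile $q$. The feasible set is $\{x\mid x_1\ge q,\ x_2\ge q\}$, so $(q,q)$ is the only solution for every $c\succ0$. By Lemma 1, its distance to the solutions for any fixed compactly supported $\eta$ is bounded uniformly in $c\succ0$. The step that fails is the strict inequality in (5).

## References

1. D. Dentcheva, B. Lai and A. Ruszczyński, Dual methods for probabilistic optimization problems, Math. Methods Oper. Res. 60 (2004), 331–346.
2. M. P. Friedlander and P. Tseng, Exact regularization of convex programs, SIAM J. Optim. 18 (2007), 1326–1350.
3. R. Henrion, A critical note on empirical (sample average, Monte Carlo) approximation of solutions to chance constrained programs, in: System Modeling and Optimization, IFIP AICT 391, Springer, 2013, 25–37.
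4. R. Henrion and W. Römisch, Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints, Math. Program. 100 (2004), 589–611.
5. J. Kiefer, On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm, Pacific J. Math. 11 (1961), 649–660.
6. J. Luedtke and S. Ahmed, A sample approximation approach for optimization with probabilistic constraints, SIAM J. Optim. 19 (2008), 674–699.
7. A. Shapiro, D. Dentcheva and A. Ruszczyński, Lectures on Stochastic Programming, MPS-SIAM Series on Optimization 9, 2009.
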